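# The probabilistic minimum spanning tree in minor-free graphs: near-optimal a priori trees from a constant number of observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the probabilistic minimum spanning tree (PMST) problem, a spanning tree is fixed in advance and is charged the expected length of the subtree joining a random set of nodes. We consider nodes that are present independently, with arbitrary probabilities. For graphs excluding a fixed minor, we give a deterministic efficient approximation scheme when the probabilities are known. We then show that they need not be known. If at least one node is present on average, a number of observed instances depending only on $\varepsilon$ and the excluded minor suffices to compute, in polynomial time and with probability $1-\varepsilon$, a tree within a factor $1+\varepsilon$ of the best a priori tree. This property characterizes the classes of graphs that exclude a minor. For arbitrary $n$-node graphs, with unlimited computation, $\Theta(\log n)$ observations are necessary and sufficient for each fixed $\varepsilon\le 0.01$.

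**Key words:** Probabilistic minimum spanning tree, a priori optimization, approximation schemes, sample complexity, graph minors.

## 1 Introduction

A network is often built once and then used by a different set of nodes every day. Bertsimas [2] introduced the PMST problem as a model of this situation. We are given a connected graph $G=(V,E)$ with $n$ nodes and costs $c(e)>0$. We choose a spanning tree $T$, a random set $S$ of nodes appears, and we pay the length of the smallest subtree of $T$ containing $S$. In this paper node $v$ is present with probability $p_v$, independently of the others. If $K_e$ is the node set of one component of $T-e$, the expected length is

$$E[L_T]=\sum_{e\in T}c(e)\Big\{1-\prod_{v\in K_e}(1-p_v)\Big\}\Big\{1-\prod_{v\notin K_e}(1-p_v)\Big\}.\tag{1}$$

Two obstacles stand between this model and a good tree. The problem is NP-hard [2], and a designer usually has a record of past instances rather than the numbers $p_v$. We show that both obstacles can be overcome, to any fixed accuracy, in planar graphs and in all graphs excluding a fixed minor. Provided that $\sum_v p_v\ge1$, the length of the required record does not depend on the size of the graph. This is so even when most nodes of positive probability never appear in the record.

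Section 2 states the results and discusses earlier work. Section 3 expresses (1) as a concave flow cost, and section 4 derives the properties of good trees that we need. Section 5 gives a decomposition of minor-free graphs. We use it in section 6 to obtain the approximation scheme, and in section 7 to treat unknown probabilities. Section 8 contains concluding remarks.

## 2 Statement and Discussion of the Results

Call a spanning tree *$\varepsilon$-optimal* if its expected length is at most $1+\varepsilon$ times the minimum of (1). An *observation* is an independent copy of $S$.

**Theorem 1**

Given a $K_q$-minor-free graph, its costs and the independent probabilities $p_v$, an $\varepsilon$-optimal tree can be found deterministically. The time is a function of $q$ and $\varepsilon$ times a polynomial in the input size whose degree depends only on $q$.

**Theorem 2**

Suppose that the graph and costs are known, and that the independent probabilities are unknown but satisfy $\sum_vp_v\ge1$.

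1. If $G$ is $K_q$-minor-free, then $O_{q,\varepsilon}(1)$ observations suffice to find an $\varepsilon$-optimal tree with probability at least $1-\varepsilon$, in time of the form given in Theorem 1.
2. If $G$ is arbitrary, then $O_\varepsilon(\log n)$ observations suffice for the same guarantee, with no bound on the running time.

**Theorem 3**

Let $\varepsilon\le0.01$. The guarantee of Theorem 2 requires $\Omega(\log n)$ observations on some graphs with unit costs. If a class of connected graphs excludes no fixed minor, then no constant number of observations gives that guarantee for all graphs in the class and all positive costs.

Karger and Minkoff [15] gave a constant-factor approximation for the rooted problem. The sampling algorithms of Garg et al. [13] for trees, and of Shmoys and Talwar [18] for tours, use one sampled instance and lose a constant factor. General sample-average results, such as [7] for two-stage problems, reach $1+\varepsilon$ with polynomially many samples. A single-sample model with random edge costs is studied in [14]. We know of no earlier bound for $\varepsilon$-optimal a priori trees that is independent of $n$.

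Approximation schemes are known for limiting cases. Equal probabilities tending to zero give the network design problem of [2], which has a scheme in all graphs [19]. Probabilities in $\{0,1\}$ give the Steiner tree problem, which has an efficient scheme in planar graphs [5]. Le's recent embedding [16] gives randomized schemes in minor-free graphs, with time $n^{O_q(1/\varepsilon)}$, for Steiner tree and other problems solvable in time single-exponential in the treewidth. We know of no published polynomial-time scheme for general probabilities, even in planar graphs.

The proofs borrow several ideas. The concave formulation follows [15], and the choice of terminals follows Mettu and Plaxton [17]. Proposition 8 combines ideas from core detouring [12] and from Borchers and Du [4]. Section 5 rests on [6], [10] and [11], and is related to the additive embeddings of [8]. The shifting technique is Baker's [1]. Decompositions by distance scale appear in [9] for facility location and in [20] for Steiner trees.

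## 3 The Expected Length as a Concave Flow Cost

We assume that $\varepsilon\le0.01$ and that some $p_v$ is positive. It suffices to obtain errors that tend to zero with $\varepsilon$.

Let $d$ be the shortest-path metric and $B(v,r)$ the closed ball. By a *Lipschitz function* we mean a function $g\ge0$ with $|g(u)-g(v)|\le d(u,v)$. We write $w\cdot g=\sum_vw_vg(v)$.

Call $f$ *$k$-regular* if it is concave, $f(0)=0$, $f(x)=1$ for $x\ge1$, and $f$ is linear between consecutive multiples of $1/k$. Such a function is nondecreasing and subadditive. Its initial slope $\kappa$ is at most $k$, and

$$\min(x,1)\le f(x)\le\kappa x.$$

Given a root $\rho$ and node weights $w\ge0$, let $x_e$ be the weight that the edge $e$ of $T$ separates from $\rho$. Define

$$C_\rho(T,w)=\sum_{e\in T}c(e)f(x_e),\qquad OPT_\rho(w)=\min_TC_\rho(T,w).$$

To put the PMST problem in this form, let $J=\lceil\varepsilon^{-2}\rceil$ and $k=\lceil4\varepsilon^{-3}\rceil$, and set

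$$a_v=\sum_{j=1}^J\frac{((1-\varepsilon)p_v)^j}{j},\qquad A=\sum_va_v,\qquad M=\min(A/2,1/\varepsilon),\qquad w=a/M.\tag{2}$$

Let $\phi(y)=(1-e^{-y})(1-e^{y-A})$, which is concave and symmetric about $A/2$. Let $f$ be the $k$-regular function with $f(i/k)=\phi(Mi/k)/\phi(M)$ for $0\le i\le k$. For computation, its slopes can be replaced by nonincreasing rationals with relative error $\varepsilon$. We suppress this rounding.

**Proposition 4**

For every spanning tree $T$,

$$(1-\varepsilon)^7E[L_T]\le\phi(M)\min_\rho C_\rho(T,w)\le E[L_T].$$

**Proof:**

The number $a_v$ is a partial sum of the series for $-\ln(1-(1-\varepsilon)p_v)$. The omitted fraction is at most $(1-\varepsilon)^J\le\varepsilon$. Hence $(1-\varepsilon)^2p_v\le1-e^{-a_v}\le p_v$. Multiplying all probabilities by $\lambda\le1$ multiplies each bracket in (1) by at least $\lambda$. Therefore

$$(1-\varepsilon)^4E[L_T]\le\sum_{e\in T}c(e)\phi(a(K_e))\le E[L_T].$$

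Put $\Phi_A(y)=\phi(\min(y,A/2))$. The middle sum is at most $\sum_e c(e)\Phi_A(Mx_e)$ for every root, with equality at a weighted centroid of $T$. It remains to check that

$$(1-\varepsilon)^3\Phi_A(y)\le\phi(M)f(y/M)\le\Phi_A(y).$$

The upper bound follows from concavity. For $y\le M$, the interpolation error is at most $yM/k$, since $|\phi''|\le2$. Also $\phi(y)\ge y\phi(M)/M\ge yM/(1+M)^2$, so the relative error is at most $\varepsilon$. For $y>M$, either $M=A/2$ and there is no error, or $\phi(M)\ge(1-\varepsilon)^2$ while $\Phi_A\le1$. •

We use two other descriptions of a solution. A *link* joins any two nodes $u,v$ and has length $d(u,v)$. A *routing* sends the weights to $\rho$ along walks of links. A link carrying a total amount $x$ costs $f(x)$ per unit length, and parallel links may be paid for separately. A link is *full* if $x\ge1$. Additional flow on a full link is free.

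A *cable* is a pair $(\sigma,\delta)$ such that $\sigma+\delta x$ extends a linear piece of $f$. Thus $f$ is the minimum of its cables, which include $(0,\kappa)$ and $(1,0)$. A *design* $\mathcal D$ is a list of links with cables, always including every edge of $G$ with the cable $(0,\kappa)$. Its *potential* $\pi(v)$ is the distance from $v$ to $\rho$ when the length of each link is multiplied by its $\delta$. Its cost is

$$C(\mathcal D,w)=\sum_{e\in\mathcal D}\sigma_ed(e)+w\cdot\pi.$$

**Proposition 5**

Every routing yields a design of no greater cost. From a design $\mathcal D$ one can compute, without knowing the weights, a spanning tree $T$ of $G$ such that $C_\rho(T,w)\le C(\mathcal D,w)$ for every $w$.

**Proof:**

For the first statement, give each link a cable tangent to $f$ at its flow. For the second, lay every link along a shortest path, and on each edge keep only the cable of least slope. This increases neither the fixed cost nor the potential. Take a shortest-path tree for the lengths $\delta_ec(e)$, and use $f(x_e)\le\sigma_e+\delta_ex_e$. •

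In particular, trees, routings and designs have the same optimal cost.

## 4 Combinatorial Properties of Near-Optimal Trees

In this section $G$ is arbitrary, $f$ is any $k$-regular function, and $OPT=OPT_\rho(w)$.

### 4.1 Terminals

Let $r_\theta(v)$ be the least $r$ such that $B(v,r)$ contains $\rho$ or has weight at least $\theta$.

**Proposition 6**

For $\theta\ge1$ we have $w\cdot r_\theta\le8\theta\,OPT$.

**Proof:**

Lay out the weights on $(0,w(V)]$ in postorder of an optimal tree, and assign all later positions to $\rho$. Let $v(s)$ be the node at position $s$. In $[s,s+2\theta]$, the positions whose nodes are closer to $v(s)$ than $r_\theta(v(s))$ have measure less than $\theta$. Hence

$$\theta\, r_\theta(v(s))\le\int_0^{2\theta}d(v(s),v(s+z))\,dz.$$

The subtree below an edge $e$ occupies an interval of length $x_e$. For fixed $z$, the edge therefore separates $v(s)$ from $v(s+z)$ on a set of measure at most $2\min(x_e,z)\le4\theta f(x_e)$. Integrating over $s$ gives the result. •

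Let $r=r_1$ and $\Gamma=2+2k/\varepsilon$. Start with $N=\{\rho\}$ and examine the other nodes in nondecreasing order of $r$. Add $v$ to $N$ if $d(v,N)>\Gamma r(v)$. We call the members of $N$ *terminals*. Put $h(v)=d(v,N)$, and let $w^+$ be $w$ with one unit added at every terminal.

**Proposition 7**

1. $h\le\Gamma r$, and hence $w^+\cdot h\le8\Gamma\,OPT$.
2. $OPT_\rho(w^+)\le(1+2\varepsilon)OPT$.
3. If $w(V)\ge1$, then $w^+\cdot g\le3\,w\cdot g+2\,OPT$ for every Lipschitz function $g$.

**Proof:**

Part 1 follows from the construction and Proposition 6.

View the edges as segments. The balls $B(t,\Gamma r(t)/2)$, for $t\in N-\{\rho\}$, are disjoint and avoid $\rho$. Each $B(t,r(t))$ thus has weight at least 1. This weight crosses every sphere about $t$ with radius between $r(t)$ and $\Gamma r(t)/2$. The values of $f$ at the crossings of each sphere sum to at least 1. Integrating over the radii gives

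$$\sum_{t\in N}r(t)\le(\varepsilon/k)\,OPT.\tag{3}$$

Form $w'$ by moving one unit of weight from $B(t,r(t))$ to $t$, for each terminal $t\ne\rho$. By (3), performing or reversing these moves costs at most $\varepsilon\,OPT$. In particular $OPT_\rho(w')\le(1+\varepsilon)OPT$. In a tree for $w'$, the paths from the terminals to the root are full. We can therefore route $w^+$ by performing the moves and then using an optimal tree for $w'$. This proves part 2.

The same moves show that $\sum_{t\ne\rho}g(t)\le w\cdot g+OPT$. Following one unit of weight to the root in an optimal tree gives $g(\rho)\le w\cdot g+OPT$. This proves part 3. •

### 4.2 Junctions

The next proposition restricts the places where flows merge. Let $\eta=\varepsilon/k$.

**Proposition 8**

Given a spanning tree $T$ with $C=C_\rho(T,w^+)$, one can compute a set $Y\supseteq N$ and a tree $T'$ of links on $V$ with the following properties. Every node outside $Y$ is a leaf of weight less than $\eta$. The cost of $T'$ for $w^+$ is at most $(1+\varepsilon)C$. For every Lipschitz function $g$,

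$$\sum_{y\in Y}g(y)\le(2\,w^+\cdot g+3C)/\eta.\tag{4}$$

**Proof:**

Work from the leaves upwards. Each node collects its own weight and the weight collected by its unmarked children, and is marked if the total is at least $\eta$. Let $Y_0$ be the set of marked nodes, and $Y$ its closure under lowest common ancestors. Form $T'$ by linking each nonroot node to its nearest proper ancestor in $Y$.

Lay these links along $T$. An edge $e$ is crossed by at most one link from a node of $Y$. It is also crossed by links from other nodes, of total weight $b<\eta$. The resulting cost per unit length is at most $f(x_e-b)+\kappa b$. If $x_e\le1/k$, this equals $f(x_e)$. Otherwise $\kappa b\le\varepsilon\kappa/k\le\varepsilon f(x_e)$. This proves the cost bound.

Moving the collected weights to their marked nodes uses at most $\min(x_e,\eta)\le f(x_e)$ units on $e$. Hence

$$\eta\sum_{y\in Y_0}g(y)\le w^+\cdot g+C.$$

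Now consider the subtree formed by the marked nodes and their ancestors. Choose a preferred child for each of its unmarked nodes. From each $y\in Y-Y_0$, descend to a nonpreferred child and then follow preferred children until a marked node is reached. These paths are edge-disjoint and end at distinct marked nodes. Their edges have $x_e\ge\eta$, so their total length is at most $C/\eta$. Thus $\sum_{Y-Y_0}g\le\sum_{Y_0}g+C/\eta$, and (4) follows. •

## 5 Hub Forests in Minor-Free Graphs

We use two known results about $K_q$-minor-free graphs. Both constructions take polynomial time for fixed $q$, and $c_q$ depends only on $q$.

**(A)** (Chang et al. [6, Theorem 1.2].) For every $R>0$, the nodes can be partitioned into connected clusters of diameter at most $R$ with the following property. For any $u,v$, their clusters are joined in the contracted graph by a path of at most $c_q\lceil d(u,v)/R\rceil$ edges, all of whose clusters meet one shortest $u$–$v$ path.

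**(B)** (Demaine, Hajiaghayi and Kawarabayashi [10].) For every integer $a\ge2$, the nodes can be partitioned into $a$ sets such that deleting any one set leaves treewidth at most $c_qa$.

An *elimination forest* of a graph is a rooted forest on its nodes such that every edge of the graph joins a node to one of its ancestors. Every connected subgraph then contains a common ancestor of all its nodes. We count a node as its own ancestor, and measure depth in nodes.

The next proposition is an algorithmic form of fractional treedepth-fragility [11].

**Proposition 9**

For all positive integers $q,a$ there is a constant $\tau$ with the following property. For a $K_q$-minor-free graph $H$, one can compute a list of at most $\tau$ sets $X\subseteq V(H)$, each with an elimination forest of $H-X$ of depth at most $\tau$. Every node belongs to at most a fraction $1/a$ of these sets.

**Proof:**

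First consider a chordal graph with clique number at most $\omega$, and an integer $b\ge2$. By induction on $\omega$, we construct $b^{\omega-1}$ choices, with depth at most $b^{\omega-1}$ and deletion frequency at most $(\omega-1)/b$. Each tree will lie in one component. The case $\omega=1$ is immediate.

Take a breadth-first layering of each component, starting from the first node of an elimination ordering. Each layer has clique number at most $\omega-1$, as one sees by contracting the earlier layers. The neighbors of a component of a layer in the preceding layer form a clique [11, Lemma 8].

Apply induction to the disjoint union of the layers. In addition, delete the layers in one of the $b$ residue classes modulo $b$. Attach each remaining tree below the deepest surviving node of the corresponding clique, if there is one. The result is an elimination forest, and each of its root paths meets fewer than $b$ layers. This completes the induction.

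For $H$, apply (B) with $2a$ parts. After deleting any one part, use [3] to extend the remainder to a chordal graph of bounded clique number $\omega$. Take $b=2a\omega$. •

Given a partition of a set $N\subseteq V$ into *classes*, a *site* is a class or a single node outside $N$. Write $[v]$ for the site containing $v$. The distance between two sites is the least distance between their members.

**Proposition 10**

Let $G$ be $K_q$-minor-free, let $N\subseteq V$ be possibly empty, and let $R>0$ and $\lambda\ge1$. One can compute a partition of $N$ into classes and a list of at most $\tau=\tau(q,\lambda)$ rooted forests on the sites, each of depth at most $\tau$, such that:

1. Members of $N$ at distance at most $3R$ are in the same class. Each class is connected by links of length at most $4R$ between its members.
2. If $d(u,v)\le\lambda R$, then in all but a fraction $1/\lambda$ of the forests, $[u]$ and $[v]$ have a common ancestor $b$ with
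$$d([u],b)+d(b,[v])\le d(u,v)+5R.$$

We call such a site $b$ a *hub* for $u,v$.

**Proof:**

Take the clusters of (A). For each pair of members of $N$ at distance at most $3R$, including equal members, fix a shortest path and merge all clusters that it meets. Call the resulting connected sets *blocks*. Contracting them gives a minor $H$ of $G$.

The classes are the nonempty intersections of $N$ with the blocks. If two fixed paths meet the same cluster, some end of one is within $3R/2+R+3R/2$ of some end of the other. This gives part 1.

Represent each block by its class if it has one, and otherwise by any of its nodes. Every node of a block is within $5R/2$ of the representative. Apply Proposition 9 to $H$ with $a\ge\lambda(c_q\lceil\lambda\rceil+1)$. In each forest, replace every block by its representative, and make the other sites of the block children of the representative. Sites in deleted blocks become isolated roots.

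The cluster path given by (A) for $u,v$ avoids the deleted blocks in all but a fraction $1/\lambda$ of the choices. In that case one of its blocks is an ancestor of all its other blocks. The representative of this block is within $5R/2$ of a shortest $u$–$v$ path, so it is a hub. •

## 6 The Approximation Scheme

**Theorem 11**

For a $K_q$-minor-free graph, a $k$-regular function $f$, a root $\rho$ and weights $w$, one can compute a spanning tree with

$$C_\rho(T,w^+)\le(1+5\varepsilon)\,OPT_\rho(w).$$

The algorithm is deterministic. Its time is a function of $q,k,\varepsilon$ times a polynomial whose degree depends only on $q$.

Theorem 1 follows by trying every root and applying Proposition 4. The rest of this section proves Theorem 11.

### 6.1 The Subproblems

Let $L\ge3$ be an integer depending on $k$ and $\varepsilon$, to be chosen below, and let $\Lambda=2^L$. We try every shift $o\in\{0,\dots,L-1\}$ and put $R_j=2^{o+jL}$ for integer $j$.

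Apply Proposition 10 to the terminals, with $R=R_j$ and $\lambda=2\Lambda$. This gives the classes and forests of *level* $j$. Since $4R_j\le3R_{j+1}$, the classes of level $j$ refine those of level $j+1$. Let $t(v)$ be a terminal nearest to $v$. A nonterminal has level $j$ if $R_j<h(v)\le R_{j+1}$.

For every class $D$ of level $j+1$, subproblem $(j,D)$ has the following sites:

- The level-$j$ classes contained in $D$, each with weight 1. One of them is chosen as the sink.
- The nonterminals within $4R_{j+1}$ of $D$. Such a node $v$ has weight $w_v$ if it has level $j$ and $t(v)\in D$, and weight zero otherwise.

Given a level-$j$ forest, an *ordinary link* joins two of these sites if one is an ancestor of the other and their distance is at most $4R_{j+1}$. Its length is this distance rounded up to a multiple of $R_j$. Every site other than the sink also has an *exit link* to the sink, of length $4R_{j+1}$. We seek the cheapest routing to the sink, over all forests in the list. By Proposition 5, some optimal routing is a tree.

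Each subproblem can be solved exactly. For a fixed forest, putting the sink on top gives an elimination forest of depth at most $\tau+1$. Every simple path therefore has fewer than $2^{\tau+1}$ sites. Label each site with the sequence of (length, cable) pairs on its path to the sink. There are boundedly many labels, and only the sink has the empty one.

A labelling is feasible if every other site has a *successor*: a neighbor, joined by a link of the first listed length, whose label is the rest of the sequence. The cost assigned to a site is the fixed cost of its first link, plus its weight times the sum of the products of slope and length in its label. The least total cost of a feasible labelling is the optimal tree cost.

We minimize it by dynamic programming on the elimination forest. For each subtree, record the labels of the ancestors and the subset of them that find a successor in the subtree. These tables have bounded size, and the tables of the children can be merged one at a time.

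For small $j$ the classes are singletons, and for large $j$ there is one class. Only polynomially many subproblems are nontrivial.

### 6.2 Combining the Solutions

**Proposition 12**

Trees for all the subproblems yield a routing of $w^+$ in $G$ whose cost is at most the sum of their costs.

**Proof:**

Realize each ordinary link between closest members of its two sites. We construct a backbone, paid for at rate 1, that connects every class of every level.

Suppose the level-$j$ classes are already connected, and consider the tree for $(j,D)$. All links on paths from its classes to the sink are full. Add the ordinary ones to the backbone, and suppose that $m$ of the others are exits. The terminals of $D$ now form at most $m+1$ connected groups. By Proposition 10, at most $m$ links of length at most $4R_{j+1}$ connect these groups. The $m$ exits pay for those links.

Each remaining exit starts at a nonterminal. Replace it by a link to a nearest terminal, which is no longer. The weight of every nonterminal now follows its subproblem tree until it reaches a terminal or the backbone. The final backbone connects all of $N$, including $\rho$, and carries additional flow for free. •

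### 6.3 The Cost of the Subproblems

**Proposition 13**

If $L$ is large enough in terms of $k$ and $\varepsilon$, then for some shift the optimal costs of the subproblems sum to at most $(1+5\varepsilon)OPT$.

**Proof:**

Apply Proposition 8 to an optimal tree for $w^+$. The resulting tree $T'$ costs at most $(1+\varepsilon)(1+2\varepsilon)OPT$. For a link $e$ from $u$ to its parent $v$, let $x_e$ be its flow and put

$$s(e)=\max\{d(e),h(u),h(v)\}\le d(e)+h(u).$$

We have $f(x_e)\le1$ if $u\in Y$, and $f(x_e)\le\kappa w_u$ otherwise. Proposition 7 and (4), with $g=h$, therefore give

$$\sum_{e\in T'}f(x_e)s(e)\le C_1\,OPT,\tag{5}$$

where $C_1$ depends only on $k$ and $\varepsilon$.

Choose the shift uniformly at random, and then one forest uniformly at each level. Say that $e$ has level $j$ if $R_j<s(e)\le R_{j+1}$, and write $R(e)=R_j$. Over the $L$ shifts, $R(e)$ takes distinct powers of two below $s(e)$. Hence $E[R(e)]\le2s(e)/L$.

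*Images of links.* At level $j$, put $\bar u=t(u)$ if $h(u)\le R_j$, and $\bar u=u$ otherwise. Let $e=uv$ have level $j$. Since $d(t(u),t(v))\le3R_{j+1}$, both terminals lie in one class $D$ of level $j+1$. Also $d(\bar u,\bar v)\le d(e)+2R_j\le2\Lambda R_j$. Call $e$ *lost* if the chosen forest has no hub for $\bar u,\bar v$. For each shift, this has probability at most $1/(2\Lambda)$.

If there is a hub, its distances to $[\bar u]$ and $[\bar v]$ sum to at most $d(e)+7R_j\le2R_{j+1}$. The hub is thus within $3R_{j+1}$ of $D$, and is contained in $D$ if it is a class. So it is a site of subproblem $(j,D)$. We obtain a walk of at most two ordinary links from $[\bar u]$ to $[\bar v]$, of length at most $d(e)+9R(e)$. We call this the *image* of $e$, and pay for it at rate $f(x_e)$.

*Weights of nonterminals.* The weight of a level-$j$ nonterminal follows the images of the successive links on its path in $T'$, until an image ends at a class. While it is at a level-$j$ nonterminal, the next link $e$ has level at least $j$. If $e$ has a higher level or is lost, the weight takes the exit instead.

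At most $x_e$ units use the image of $e$ or the corresponding exit. That exit costs at most $4R(e)f(x_e)$ if $e$ has a higher level, and at most $4\Lambda R(e)f(x_e)$ if $e$ has level $j$ and is lost.

*Weights at classes.* The images of the full level-$j$ links divide the level-$j$ classes into connected groups. Buy one exit for each group that does not contain the sink of its subproblem. All weight at the classes can then reach the sinks at no further cost.

To count these exits, note that the full links of $T'$ form a tree containing $N$. Let $m_j$ be the number of them that have level above $j$, or have level $j$ and are lost. Deleting these leaves $m_j+1$ components. For a remaining link $uv$ of level below $j$, the terminals $\bar u,\bar v$ are within $3R_j$ and so belong to the same class. A remaining link of level $j$ has an image. Thus all terminals in one component belong to one group, and at most $m_j$ exits are bought at level $j$.

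Summing over the levels, a full link $e$ is charged at most $8R(e)$ for the levels below its own. It is charged another $4\Lambda R(e)$ if it is lost.

The total cost of these routings exceeds the cost of $T'$ by at most

$$\sum_{e\in T'}f(x_e)R(e)\big(21+8\Lambda\,\mathbf 1[e\text{ is lost}]\big).$$

By (5), the expectation is at most $50C_1OPT/L$. Take $L\ge50C_1/\varepsilon$. •

Propositions 5, 12 and 13 prove Theorem 11.

## 7 The Case of Unknown Probabilities

### 7.1 Estimating the Weights

Take $2m$ batches of $J$ observations. For a batch $S_1,\dots,S_J$, define

$$X_v=\sum_{j=1}^J\frac{(1-\varepsilon)^j}{j}\,\mathbf 1[v\in S_1\cap\dots\cap S_j].$$

These variables are independent, lie in $[0,1/\varepsilon]$, and have the means $a_v$ defined in (2).

Let $\hat A$ be the average of $\sum_vX_v$ over the first $m$ batches. Its variance is at most $A/(\varepsilon m)$, and $A\ge1-\varepsilon$. If $m$ is large enough in terms of $\varepsilon$, then $|\hat A-A|\le\varepsilon A$ with probability at least $1-\varepsilon$. From now on we condition on such a value of $\hat A$.

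Define $M$ and $f$ using $\hat A$ in place of $A$, and keep $w=a/M$. Then $M\ge1/4$ and $w(V)\ge7/4$. For $\lambda\ge1$,

$$\Phi_A(y)\le\Phi_{\lambda A}(y)\le\Phi_{\lambda A}(\lambda y)\le\lambda^2\Phi_A(y).$$

Proposition 4 therefore remains valid up to factors $1+O(\varepsilon)$.

Let $\hat w_v$ be the average of $X_v/M$ over the other $m$ batches. Then $E[\hat w]=w$, and the coordinates of $\hat w$ are sums of mutually independent terms in $[0,\beta]$, where $\beta=4/(\varepsilon m)$. For $F:V\to[0,1]$ and $|\lambda|\le1/\beta$, independence and the inequality $e^z\le1+z+z^2$ for $z\le1$ give

$$E\big[((\hat w-w)\cdot F)^2\big]\le\beta\,w\cdot F,\qquad E\big[e^{\lambda(\hat w-w)\cdot F}\big]\le e^{\lambda^2\beta\,w\cdot F}.\tag{6}$$

Taking $\lambda=-1/(6\beta)$, we find that every fixed set $U$ with $w(U)\ge3/2$ satisfies

$$\Pr\{\hat w(U)<1\}\le e^{-w(U)/(36\beta)}.\tag{7}$$

### 7.2 A Uniform Bound on Overfitting

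A tree fitted to $\hat w$ may place its junctions so as to favor the observed nodes. We bound this advantage for all placements at once.

Fix a Lipschitz function $g$. For $Y\subseteq V$ and numbers $\alpha_y\ge0$, define the *saving*

$$\psi(v)=\max_{y\in Y}\big(g(v)-\alpha_y-d(v,y)\big)^+,$$

where an empty maximum is zero.

**Proposition 14**

Let $0<\gamma<1$. Suppose either that $G$ is $K_q$-minor-free and $\beta\le\beta_0(q,\gamma)$, or that $G$ is arbitrary and $\beta\le\beta_0(\gamma)/\log n$, for suitable positive constants $\beta_0$. Then there is a random variable $Z\ge0$ with $E[Z]\le\gamma\,w\cdot g$ such that, simultaneously for all $Y$ and $\alpha$,

$$(\hat w-w)\cdot\psi\le\gamma\sum_{y\in Y}g(y)+Z.$$

**Proof:**

Choose $\xi\le\gamma/16$ with $1/\xi$ an integer. For each integer power of two $R$, let

$$V_R=\{v:R/2<g(v)\le R\},\qquad Y_R=\{y\in Y:g(y)\ge\xi R\}.$$

We will find $Z_R\ge0$, not depending on $Y$ or $\alpha$, such that

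$$\sum_{v\in V_R}(\hat w_v-w_v)\psi(v)\le\xi^2R\,|Y_R|+Z_R,\qquad E[Z_R]\le8\xi R\,w(V_R).\tag{8}$$

This suffices, because $\sum_RR|Y_R|\le(2/\xi)\sum_{y\in Y}g(y)$ and $\sum_RR\,w(V_R)\le2\,w\cdot g$.

Rescale so that $R=1$, restrict the weights to $V_R$, and put $\mu=w(V_R)$. A node $y$ contributes a saving of at most $g(y)$. Thus any saving above $\xi$ comes from a member of $Y_R$ at distance at most 1.

*Minor-free graphs.* Apply Proposition 10 with $N=\emptyset$, radius $\xi$ and $\lambda=1/\xi$. For a forest $\mathcal F$ in the list, let $P$ be the set of ancestors of members of $Y_R$. Then $|P|\le\tau|Y_R|$.

For $b\in P$, round $\min_{y\in Y_R}(\alpha_y+d(b,y))$ up to a multiple of $\xi$, cap it at 1, and call the result $\alpha'_b$. Define

$$\psi_{\mathcal F}(v)=\max\big\{(g(v)-\alpha'_b-d(v,b))^+:\ b\in P\text{ is an ancestor of }v\big\}.$$

The triangle inequality gives $\psi_{\mathcal F}\le\psi$. If $\psi(v)>\xi$, the hub property gives $\psi_{\mathcal F}(v)\ge\psi(v)-6\xi$ for all but a fraction $\xi$ of the forests. Hence

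$$(\hat w-w)\cdot\psi\le\operatorname{avg}_{\mathcal F}\,(\hat w-w)\cdot\psi_{\mathcal F}+7\xi\,\hat w(V_R).\tag{9}$$

Now write $\psi_{\mathcal F}=\sum_{b\in P}\Delta_b$. At a descendant of $b$, the function $\Delta_b$ is the increase in the maximum when $b$ is added to its proper ancestors. Elsewhere it is zero.

Since $P$ is closed under taking ancestors, $\Delta_b$ is determined by $b$ and at most $\tau$ rounded numbers. It therefore belongs to a fixed family $\mathcal Q_b$ of at most $(1+1/\xi)^\tau$ functions. These have values in $[0,1]$ and are supported on the descendants of $b$. The inequality $z\le\xi^2/\tau+\tau z^2/\xi^2$ gives

$$(\hat w-w)\cdot\psi_{\mathcal F}\le\xi^2|Y_R|+\frac{\tau}{\xi^2}\sum_{b\in V}\sum_{\Delta\in\mathcal Q_b}\big((\hat w-w)\cdot\Delta\big)^2.$$

The last term does not depend on $Y$ or $\alpha$. Every node has at most $\tau$ ancestors, so by (6) its expectation is at most $\tau^2\xi^{-2}(1+1/\xi)^\tau\beta\mu$. This is at most $\xi\mu$ when $\beta$ is small in terms of $q$ and $\xi$. Together with (9), this proves (8).

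*Arbitrary graphs.* Discard $Y-Y_R$, round each $\alpha_y$ up to a multiple of $\xi$, and cap it at 1. The new saving $\psi'$ satisfies $\psi-\xi\le\psi'\le\psi$. Let $Z'\ge0$ be the maximum of $(\hat w-w)\cdot\psi'-\xi^2|Y_R|$ over all such choices, including the empty one. We take $Z_R=Z'+\xi\hat w(V_R)$, and show that $E[Z']\le2\xi\mu$.

Put $\lambda=\xi^{-4}\ln(2n/\xi)$ and assume $\beta\le\xi/\lambda$. If $\mu\le\xi^3$, then $Z'\le(\hat w(V_R)-\xi^2)^+\le\hat w(V_R)^2/\xi^2$. Its expectation is at most $(\mu^2+\beta\mu)/\xi^2\le2\xi\mu$.

If $\mu>\xi^3$, summing the exponential bound (6) over all choices gives

$$E[e^{\lambda Z'}]\le e^{\lambda^2\beta\mu}\big(1+(1+1/\xi)e^{-\lambda\xi^2}\big)^n\le e^{\lambda^2\beta\mu+1}.$$

By Jensen's inequality, $E[Z']\le\lambda\beta\mu+1/\lambda\le2\xi\mu$. •

### 7.3 Proof of Theorem 2

The algorithm is as follows.

1. For every root, apply Theorem 11 to $\hat w$. In an arbitrary graph, find an optimal tree for $\hat w^+$ by exhaustive search instead. Keep the root whose tree is cheapest for its own $\hat w^+$.
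2. Apply Proposition 8 to this tree, obtaining $Y$ and $T'$.
3. Form a design $\mathcal D$ from the links of $T'$ between members of $Y$. Give them tangent cables, using $(1,0)$ on full links.
4. Output the tree $T$ obtained from $\mathcal D$ by Proposition 5.

Let $\hat C=\min_\rho OPT_\rho(\hat w)$ and $C^*=\min_\rho OPT_\rho(w)$. If $C^*=0$, then only one node has positive probability and every tree is optimal, so assume $C^*>0$. The cost of a fixed design is affine in the weights, so $E[\hat C]\le C^*$. The links omitted in step 3 carry less than $\eta$ and are served by the cable $(0,\kappa)$. Therefore

$$C(\mathcal D,\hat w)\le(1+7\varepsilon)\hat C.\tag{10}$$

Let $\hat r$ be the radius $r_1$ for $\hat w$ and the chosen root. The potential of $\mathcal D$ vanishes at the terminals, and so

$$\pi(v)=\min_{y\in Y}\{\pi(y)+\kappa d(v,y)\}\le\kappa\Gamma\hat r(v).\tag{11}$$

If $\hat w(V)\ge1$, then Proposition 7 and (4) give, for every Lipschitz function $g$,

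$$\sum_{y\in Y}g(y)\le(6\,\hat w\cdot g+14\hat C)/\eta.\tag{12}$$

We next construct a nonrandom $g$ such that $\pi$ rarely exceeds $\kappa g$. Let $\rho^*$ attain $C^*$, and let $r^*$ be the least radius with $w(B(\rho^*,r^*))\ge3/2$. Weight at least $1/4$ lies at distance at least $r^*$ from $\rho^*$, so $r^*\le4C^*$. Let $\mathcal E$ be the event that $\hat w(B(\rho^*,r^*))\ge1$. By (7), $\Pr(\mathcal E)\ge1-\varepsilon$ for small $\beta$.

For $\theta\ge3/2$, let $\tilde r_\theta(v)$ be the least $r$ such that $w(B(v,r))\ge\theta$ or $r\ge d(v,\rho^*)+r^*$. If $d(v,\rho^*)\ge r^*$, then $\tilde r_\theta(v)\le2r_\theta(v)$, where $r_\theta$ refers to $w$ and $\rho^*$. The other nodes have total weight below $3/2$ and satisfy $\tilde r_\theta\le2r^*$. Proposition 6 and (7) now give

$$w\cdot\tilde r_\theta\le24\theta C^*,\qquad\Pr\{\mathcal E\text{ and }\hat r(v)>\tilde r_\theta(v)\}\le e^{-\theta/(36\beta)}.\tag{13}$$

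Define

$$g(v)=\min_u\{d(v,u)+\Gamma\tilde r_{3/2}(u)\}.$$

This is a Lipschitz function with $w\cdot g\le36\Gamma C^*$. Fix a minimizing $u$ for each $v$. By (11), $\pi(v)>\kappa g(v)$ is possible only if $\hat r(u)>\tilde r_{3/2}(u)$, and in any case $\pi(v)\le\kappa\Gamma\hat r(v)$.

Put $\theta_i=\frac32\,2^i$. On $\mathcal E$, some $\tilde r_{\theta_i}(v)$ is at least $\hat r(v)$. Splitting according to the first such $i$ and applying (13), we obtain

$$E\big[\mathbf 1_{\mathcal E}\;w\cdot(\pi-\kappa g)^+\big]\le2\kappa\Gamma\sum_{i\ge0}(w\cdot\tilde r_{\theta_{i+1}})\,e^{-\theta_i/(36\beta)}\le\varepsilon C^*,\tag{14}$$

provided that $\beta$ is small in terms of $\varepsilon$.

Let $\psi$ be the saving for $Y$ and $\alpha_y=\pi(y)/\kappa$. By (11), $\min(\pi,\kappa g)=\kappa(g-\psi)$. Consequently

$$C(\mathcal D,w)\le C(\mathcal D,\hat w)+w\cdot(\pi-\kappa g)^++\kappa(w-\hat w)\cdot g+\kappa(\hat w-w)\cdot\psi.$$

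Multiply by $\mathbf 1_{\mathcal E}$ and take expectations. The first two terms are bounded by (10) and (14). The third contributes at most zero, by Harris's correlation inequality: both $\mathbf 1_{\mathcal E}$ and $\hat w\cdot g$ are increasing functions of independent variables. By Proposition 14 and (12), the fourth contributes at most

$$\kappa\gamma\big((216\Gamma+14)/\eta+36\Gamma\big)C^*.$$

Choose $\gamma$, depending only on $\varepsilon$, so that this is at most $\varepsilon C^*$. With $\rho$ denoting the chosen root, we conclude that

$$E\big[\mathbf 1_{\mathcal E}\,(C_\rho(T,w)-C^*)\big]\le(1+9\varepsilon)C^*-(1-\varepsilon)C^*=10\varepsilon C^*.$$

The quantity inside the expectation is nonnegative. By Markov's inequality, $C_\rho(T,w)\le(1+\sqrt\varepsilon)C^*$ with probability $1-O(\sqrt\varepsilon)$. Proposition 4 transfers this bound to $E[L_T]$.

All the requirements on $\beta$ hold with $m=O_{q,\varepsilon}(1)$ in the minor-free case, and with $m=O_\varepsilon(\log n)$ in general. Rescaling $\varepsilon$ completes the proof. •

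### 7.4 Proof of Theorem 3

Let $H_\ell$ have a root, $2\ell$ clients, and a center $z_U$ for every set $U$ of $\ell$ clients. The center $z_U$ is adjacent to the root and to the members of $U$. This graph has $2^{\Theta(\ell)}$ nodes.

Let $G$ be a connected graph with an $H_\ell$ minor, whose branch sets we may take to cover $V$. Give cost 1 to one edge representing each edge of $H_\ell$, and cost $2\ell$ to all other edges between branch sets. Give the edges inside branch sets positive costs of total at most $10^{-4}$. If $G=H_\ell$, all costs are 1.

Identify the root and each client with one node of its branch set. Choose an $\ell$-set $U^*$ of clients uniformly at random. The root is always present, the clients of $U^*$ have probability $1/\ell$, and all other nodes have probability zero. Put $b(x)=1-(1-1/\ell)^{x\ell}$. Routing through $z_{U^*}$ shows that the optimum is at most $1+b(1)+10^{-4}$.

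Orient any spanning tree towards the root. Assign a client to the first center whose branch set its path enters, provided the path first leaves the client's own branch set by an edge of cost 1. For large $\ell$, a $0.01$-optimal tree assigns every client of $U^*$, since otherwise its expected length is at least 2.

The edges leaving client branch sets contribute at least 1 to the expected length. If a fraction $x$ of $U^*$ is assigned to a center, the edges leaving that center's branch set contribute at least $b(x)$. If every such fraction is at most $0.9$, concavity gives expected length at least $1+b(0.9)/0.9$. As $\ell\to\infty$, this tends to a limit above $1.659$, while the upper bound on the optimum tends to a limit below $1.633$.

A $0.01$-optimal tree must therefore assign more than $0.9\ell$ clients to some center $z_U$ with $|U\cap U^*|>0.9\ell$. Any tree assigns that many clients to at most two centers.

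Suppose that there are at most $\ell/100$ observations. With probability at least $0.9$, at most $\ell/10$ clients are seen. Given the observations, $U^*$ is uniform among the $\ell$-sets containing the clients seen. For each fixed $U$, the conditional mean of $|U\cap U^*|$ is then at most $0.6\ell$. By Hoeffding's inequality for sampling without replacement, this intersection exceeds $0.9\ell$ with probability $e^{-\Omega(\ell)}$.

Thus every algorithm, randomized or not, succeeds with probability at most $0.1+o(1)$ for some $U^*$. Taking $G=H_\ell$ proves the first statement. A class that excludes no fixed minor has members with an $H_\ell$ minor for every $\ell$, which proves the second. •

## 8 Some Concluding Remarks

Under independent presence, the same property of minor-free graphs resolves both the computational and the statistical question. At each distance scale, nearby nodes can usually be joined through one of boundedly many nested hubs. This bounds the size of the tables in section 6, and it limits the ways in which a tree can exploit a sample in section 7.

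Theorem 1 also covers the two limiting cases mentioned in section 2. Probabilities in $\{0,1\}$ give Steiner trees. Taking $p_v=\varepsilon/n$ gives an efficient scheme for the network design problem in minor-free graphs, in line with the suggestion in [2] that this problem be approached through the PMST.

Our constants grow very rapidly with $1/\varepsilon$. We do not know whether a number of observations polynomial in $1/\varepsilon$ suffices for a fixed excluded minor. Independence is used both in (1) and in (6), and we make no claim about general dependent distributions.

## References

[1] Baker B., (1994), "Approximation Algorithms for NP-Complete Problems on Planar Graphs", J. ACM, 41.

[2] Bertsimas D., (1988), "The Probabilistic Minimum Spanning Tree, Part I: Complexity and Combinatorial Properties", Working Paper OR 183-88, MIT. See also Networks, 20 (1990).

[3] Bodlaender H., (1996), "A Linear-Time Algorithm for Finding Tree-Decompositions of Small Treewidth", SIAM J. Computing, 25.

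[4] Borchers A. and Du D.-Z., (1997), "The k-Steiner Ratio in Graphs", SIAM J. Computing, 26.

[5] Borradaile G., Klein P. and Mathieu C., (2009), "An O(n log n) Approximation Scheme for Steiner Tree in Planar Graphs", ACM Trans. Algorithms, 5.

[6] Chang H.-C., Conroy J., Le H., Milenković L., Solomon S. and Than C., (2024), "Shortcut Partitions in Minor-Free Graphs: Steiner Point Removal, Distance Oracles, Tree Covers, and More", SODA; arXiv:2308.00555.

[7] Charikar M., Chekuri C. and Pál M., (2005), "Sampling Bounds for Stochastic Optimization", APPROX-RANDOM.

[8] Cohen-Addad V., Filtser A., Klein P. and Le H., (2020), "On Light Spanners, Low-Treewidth Embeddings and Efficient Traversing in Minor-Free Graphs", FOCS; arXiv:2009.05039.

[9] Cohen-Addad V., Pilipczuk Ma. and Pilipczuk Mi., (2019), "A Polynomial-Time Approximation Scheme for Facility Location on Planar Graphs", FOCS; arXiv:1904.10680.

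[10] Demaine E., Hajiaghayi M. and Kawarabayashi K., (2005), "Algorithmic Graph Minor Theory: Decomposition, Approximation, and Coloring", FOCS.

[11] Dvořák Z. and Sereni J.-S., (2019), "On Fractional Fragility Rates of Graph Classes", arXiv:1907.12634.

[12] Eisenbrand F., Grandoni F., Rothvoß T. and Schäfer G., (2010), "Connected Facility Location via Random Facility Sampling and Core Detouring", J. Computer and System Sciences, 76.

[13] Garg N., Gupta A., Leonardi S. and Sankowski P., (2008), "Stochastic Analyses for Online Combinatorial Optimization Problems", SODA.

[14] Hoeksma R., Speek G. and Uetz M., (2024), "Stochastic Minimum Spanning Trees with a Single Sample", arXiv:2409.16119.

[15] Karger D. and Minkoff M., (2000), "Building Steiner Trees with Incomplete Global Knowledge", FOCS.

[16] Le H., (2026), "Planar Graphs Embed into Graphs with Treewidth O(log n/ε)", arXiv:2611.31072.

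[17] Mettu R. and Plaxton C. G., (2003), "The Online Median Problem", SIAM J. Computing, 32.

[18] Shmoys D. and Talwar K., (2008), "A Constant Approximation Algorithm for the A Priori Traveling Salesman Problem", IPCO.

[19] Wu B. Y., Lancia G., Bafna V., Chao K.-M., Ravi R. and Tang C. Y., (1999), "A Polynomial-Time Approximation Scheme for Minimum Routing Cost Spanning Trees", SIAM J. Computing, 29.

[20] "An Improved Steiner Tree Approximation Algorithm", (2026), arXiv:2612.27841.
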